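# Nearly Optimal Restricted Isometries for Every Fusion Frame

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, for every fusion frame and up to one logarithmic factor, how many measurements the fusion restricted isometry property requires at fixed distortion. For $N$ subspaces of dimension $k$, let $\Lambda_s$ be the largest norm of a sum of $s$ of their orthogonal projections. A Bernoulli or Gaussian matrix with $m\ge C\delta^{-2}\Lambda_s\ln(2Nk)$ rows has fusion RIP constant $\delta_s\le\delta$ with high probability, whereas no matrix with fewer than $\Lambda_s/3$ rows has $\delta_s\le1/2$. Since $\Lambda_s\le1+\lambda s$ for subspaces of coherence $\lambda$, this also reduces the linear dependence on $k$ in earlier bounds to a logarithmic one.**

## I. Introduction

A fusion frame represents a signal by components lying in prescribed subspaces [1]. Boufounos, Kutyniok and Rauhut [2] showed that signals with few nonzero components can be reconstructed from few linear combinations of these components, and introduced a restricted isometry property (RIP) for this purpose. Ayaz and Rauhut [3], and later Ayaz, Dirksen and Rauhut [4], proved bounds for random matrices that improve as the angles between the subspaces grow. These bounds are linear in the dimension of the subspaces, and they see the arrangement only through its worst pair.

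We show that the fusion RIP is governed by a different quantity, the upper frame bound of the active subspaces. For each arrangement and at fixed distortion, our sufficient condition for subgaussian matrices is within a single logarithm of a condition that is necessary for all matrices.

## II. Fusion Frames

Let $W_1,\dots,W_N\subset\mathbb R^d$, $N\ge2$, be subspaces of dimension $k$ with orthogonal projections $P_j$. Any such family is a fusion frame for its span, and we assume nothing more. Put
$$\mathcal H=\{\mathbf x=(x_j)_{j=1}^N: x_j\in W_j\},\qquad \|\mathbf x\|_2^2=\sum_j\|x_j\|_2^2 .$$
For $S\subset[N]=\{1,\dots,N\}$, the space $\mathcal H_S$ consists of those $\mathbf x\in\mathcal H$ with $x_j=0$ outside $S$. Its elements are *$s$-sparse* if $|S|\le s$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $C,c$ denote positive universal constants.

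### A. Sparse Recovery Problem

A matrix $A\in\mathbb R^{m\times N}$ produces the $m$ vector-valued measurements
$$\mathbf y=\tilde{\mathbf A}_{\mathbf P}\mathbf x=\frac1{\sqrt m}\Big(\sum_{j=1}^NA_{rj}x_j\Big)_{r=1}^m .$$
Throughout, $a_1,\dots,a_N$ are the columns of $A/\sqrt m$, so that $\|\tilde{\mathbf A}_{\mathbf P}\mathbf x\|_2=\|\sum_jx_ja_j^T\|_F$. The standard decoder is
$$(L1)\qquad \min_{\mathbf z\in\mathcal H}\ \sum_j\|z_j\|_2\quad\text{s.t.}\quad\tilde{\mathbf A}_{\mathbf P}\mathbf z=\mathbf y .$$
We call $A$ *$\alpha$-subgaussian* if its entries are independent, have mean zero and variance one, and satisfy $\mathbb P(|A_{rj}|>t)\le2e^{-t^2/(2\alpha^2)}$. This forces $\alpha\ge1/2$. Bernoulli and Gaussian matrices are $1$-subgaussian.

### B. Relation with Previous Work

Let $\lambda=\max_{i\ne j}\|P_iP_j\|$ be the coherence. The main theorem of [3] gives the fusion RIP of order $s$ with constant $\delta$ for a Bernoulli matrix when
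$$m\ge C\delta^{-2}k\sqrt{\lambda s^2+s}\,\ln^4(\max\{N,d\}).\tag{1}$$
The best refinement known to us is [4, Theorem 4.4], which for $\alpha$-subgaussian matrices requires
$$m\ge C\alpha^4\delta^{-2}(\ln^2s+\lambda s)(k+\ln N).\tag{2}$$
Both proofs use the chaos bound of [5], as does related work on block diagonal matrices [6], [7]. According to [4, Remark 3.3], the factor $k$ in (2) is believed to be suboptimal but cannot be removed by that method.

Two conditions free of $k$ follow from [2]. The classical RIP implies the fusion RIP, so order $s\ln(eN/s)$ rows suffice at fixed $\delta$. A coherence argument gives recovery from order $\lambda^2s^2$ rows if $A$ has coherence of order $m^{-1/2}$.

### C. Restricted Frame Bound

We work with the parameters
$$\Lambda(S)=\Big\|\sum_{j\in S}P_j\Big\|,\qquad\Lambda_s=\max_{|S|\le s}\Lambda(S).$$
Equivalently, $\Lambda(S)$ is the maximum of $\|\sum_jx_j\|_2^2$ over unit vectors $\mathbf x\in\mathcal H_S$. Expanding this square shows that
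$$\Lambda_s\le1+\max_{|S|\le s}\max_{i\in S}\sum_{j\in S\setminus\{i\}}\|P_iP_j\|\le1+\lambda(s-1).\tag{3}$$
Applied to one column at a time, the same description gives
$$\Big\|\sum_{j\in S}x_jv_j^T\Big\|_F^2\le\Lambda(S)\sum_{j\in S}\|x_j\|_2^2\|v_j\|_2^2\tag{4}$$
for all $\mathbf x\in\mathcal H_S$ and $v_j\in\mathbb R^m$. Section V shows that $\Lambda_s$ can be far smaller than $\lambda s$.

### D. A Nonuniform Result

For one fixed support $S$ and a Bernoulli matrix, Ayaz [8, Theorem 3.4] estimated the conditioning of $\tilde{\mathbf A}_{\mathbf P}$ on $\mathcal H_S$ by the matrix Bernstein inequality. The statement is in terms of the numbers $\|P_iP_j\|$, but the proof shows that order $\delta^{-2}\Lambda(S)\ln(2|S|k)$ rows suffice. A union bound over supports would add $s\ln(eN/s)$ to the logarithm. We prove that uniformity costs only $\ln N$.

## III. The Number of Measurements for Fusion RIP

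**Definition III.1** (Fusion RIP [2])**.** For $S\subset[N]$, let $\delta(S)$ be the maximum of $\big|\|\tilde{\mathbf A}_{\mathbf P}\mathbf x\|_2^2-1\big|$ over unit vectors $\mathbf x\in\mathcal H_S$. The fusion RIP constant is $\delta_s=\max_{|S|\le s}\delta(S)$.

Our main result covers all supports with a given frame bound, whatever their cardinality.

**Theorem III.2.** *Let $(W_j)_{j=1}^N$ be subspaces of dimension $k$, let $A\in\mathbb R^{m\times N}$ be $\alpha$-subgaussian, and let $\Lambda\ge1$ and $\delta\in(0,1)$. Suppose that*
$$m\ge C\alpha^4\delta^{-2}\Lambda\ln(2Nk).\tag{5}$$
*With probability at least $1-2e^{-c\delta^2m/\alpha^4}$, we have $\delta(S)\le\delta$ simultaneously for all $S\subset[N]$ with $\Lambda(S)\le\Lambda$. In particular, $\delta_s\le\delta$ with this probability if (5) holds with $\Lambda=\Lambda_s$.*

By (3), it is enough to have
$$m\ge C\alpha^4\delta^{-2}(1+\lambda s)\ln(2Nk),\tag{6}$$
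which already improves (1) and (2). Moreover, $(L1)$ recovers all $s$-sparse vectors once $\delta_{2s}<1/3$ [2], and $\Lambda_{2s}\le2\Lambda_s$. Hence $C\alpha^4\Lambda_s\ln(2Nk)$ measurements give uniform recovery with high probability.

The converse holds for every arrangement and every matrix.

**Proposition III.3.** *If any matrix $A\in\mathbb R^{m\times N}$ satisfies $\delta(S)\le\delta<1$, then*
$$m\ge\frac{1-\delta}{1+\delta}\,\Lambda(S).$$

*Proof.* Vectors with one nonzero block show that $\|a_j\|_2^2\ge1-\delta$ for $j\in S$. The map $\mathbf x\mapsto\sum_jx_ja_j^T$ on $\mathcal H_S$ has squared norm at most $1+\delta$. For a unit vector $v\in\mathbb R^d$, its adjoint sends $ve_r^T$ to $(a_{j,r}P_jv)_{j\in S}$. Thus $\sum_{j\in S}a_{j,r}^2\|P_jv\|_2^2\le1+\delta$. Sum over $r\in[m]$ and maximize over $v$. ∎

So, for every fusion frame, the least $m$ for which some matrix achieves $\delta_s\le1/2$ lies between $\Lambda_s/3$ and $C\Lambda_s\ln(2Nk)$. The comparison even holds support by support. With high probability, one Bernoulli matrix with $Cm_0\ln(2Nk)$ rows has $\delta(S)\le1/2$ on every $S$ for which some matrix with $m_0$ rows, designed for that $S$, does.

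The next result concerns the remaining factors in (5).

**Proposition III.4.** *In (i) and (ii), let $k\ge1$, $8\le\Lambda\le s$ and $N\ge Cs$.*

*(i) There are subspaces with $\Lambda_s=1+\lambda(s-1)=\Lambda$ for which every matrix with $\delta_s\le1/2$ has $m\ge\Lambda\ln(N/s)/24$.*

*(ii) There are subspaces with $\Lambda_s\le\Lambda$ for which a Bernoulli matrix satisfies, with probability at least $3/4$,*
$$\delta_s\ge c\sqrt{\Lambda\min\{1,\ln(N/s)/m\}}.$$

*(iii) For every $m$ and $N=2m$, there are subspaces of some dimension $k\le2^{mN}$ with $\Lambda_N\le C$ for which a Bernoulli matrix has $\delta_N\ge1/2$ with probability at least $3/4$.*

Suppose, in the setting of (i) and (ii), that $k$ is polynomial in $N$ and $s\le N^{0.99}$. By (i), conditions (5) and (6) have the optimal worst-case order among all matrices at fixed $\delta\le1/2$. By (ii), condition (5) is optimal for Bernoulli matrices jointly in $\Lambda$, $N$ and $\delta<c$. Part (iii) shows that $k$ cannot be deleted from (5) in general.

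These lower bounds concern the RIP, and recovery may be possible with fewer measurements. We do not claim that the logarithm or the dependence on $\delta$ is optimal for each individual frame. For instance, when $\Lambda_s$ is comparable to $s$, the bound $s\ln(eN/s)$ from [2] can be smaller than ours.

## IV. Proof of the Main Theorem

We start with Gaussian matrices. Given a signal, we list its support by decreasing block norm. Along this list, we replace each column of the matrix by a nearby vector that keeps a certain potential small. The corrected columns act almost isometrically. The first $t$ corrections depend only on the first $t$ indices, so a union bound over $N^t$ lists controls them. As a result, large blocks of the signal meet small corrections on average.

The potential is a trace exponential supermartingale as in Tropp [9], applied to a self-normalized recursion of the kind used in least squares theory [10]. Modifying a product sample one coordinate at a time is familiar from transportation inequalities [11] and computational concentration [12].

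Besides standard concentration bounds [13], [14], we use two facts. For symmetric matrices $X,M$ and a standard normal variable $g$,
$$\mathbb E\operatorname{tr}\exp(X+gM-M^2/2)\le\operatorname{tr}\exp X.\tag{7}$$
This is [9, Corollary 1.5], a consequence of Lieb's concavity theorem, combined with $\mathbb Ee^{gM}=e^{M^2/2}$. Next, let $\gamma$ be the law $N(0,I_m/m)$. Maurey's inequality [15] states that, for closed $K\subset\mathbb R^m$,
$$\int\exp\Big(\frac m4\operatorname{dist}(a,K)^2\Big)\,d\gamma(a)\le\frac1{\gamma(K)}.\tag{8}$$

Set
$$L=\ln(2Nk),\qquad\kappa=\sqrt{\Lambda L/m},\qquad\beta=\kappa/\Lambda .$$
Then $L\ge1$ and $\beta m=L/\kappa$. By (5) we may assume $\beta\le\kappa\le1/8$. A list $(j_1,\dots,j_n)$ of distinct indices is *admissible* if $\Lambda(\{j_1,\dots,j_n\})\le\Lambda$. Initial segments of admissible lists are admissible.

*a) The potential:* Fix an admissible list and vectors $b_1,\dots,b_n\in\mathbb R^m$, with entries $b_{t,r}$. Fix an orthonormal basis of each subspace once and for all, and let $U_t\in\mathbb R^{d\times k}$ contain that of $W_{j_t}$. Let $E_t:(\mathbb R^k)^N\to\mathbb R^k$ extract the $t$-th block. For $\tau\in\{-1,1\}$ define
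$$H_t=\Big(I+\tau\beta\sum_{i\le t}P_{j_i}\Big)^{-1},\qquad R_{t,r}=\sum_{i<t}b_{i,r}\,U_t^TH_tU_iE_i,$$
$$M_{t,r}=\tau\,(E_t^TR_{t,r}+R_{t,r}^TE_t),\qquad X_t^\tau=\sum_{i\le t}\sum_{r=1}^m\Big(b_{i,r}M_{i,r}-\frac\beta2M_{i,r}^2\Big),$$
where the dependence of $H,R,M$ on $\tau$ is suppressed. Admissibility gives $\|H_t\|\le2$ and $\|H_t-I\|\le2\kappa$. The potential is
$$\Phi_t=\sum_{\tau=\pm1}\operatorname{tr}\exp(\beta mX_t^\tau),\qquad\Phi_0=2Nk.$$
It depends only on $j_1,\dots,j_t$ and $b_1,\dots,b_t$. The matrices $M_{t,r}$ do not involve $b_t$. Applying (7) with $M=\beta\sqrt m\,M_{t,r}$ for $r=1,\dots,m$ in turn, we obtain, for any $b_1,\dots,b_{t-1}$,
$$\int\Phi_t\,d\gamma(b_t)\le\Phi_{t-1}.\tag{9}$$

*b) Small potential gives an isometry:* This step is deterministic.

**Lemma IV.1.** *Suppose that $\Phi_n\le2eNk$ and $\big|\|b_t\|_2^2-1\big|\le4\kappa$ for all $t\le n$. Then every unit vector $\mathbf x\in\mathcal H_{\{j_1,\dots,j_n\}}$ satisfies*
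$$\Big|\,\Big\|\sum_{t\le n}x_{j_t}b_t^T\Big\|_F^2-1\Big|\le17\kappa .$$

*Proof.* Define the unit vector $z\in(\mathbb R^k)^N$ by $z_t=U_t^Tx_{j_t}$ for $t\le n$ and $z_t=0$ otherwise. Fix $\tau$. The bound on $\Phi_n$ gives
$$\langle z,X_n^\tau z\rangle\le\frac{L+1}{\beta m}\le2\kappa.\tag{10}$$
Put
$$Y_t=\sum_{i\le t}x_{j_i}b_i^T,\qquad q_t=\operatorname{tr}(Y_t^TH_tY_t),\qquad w_t=\|b_t\|_2^2\langle x_{j_t},H_tx_{j_t}\rangle .$$
The vector $R_{t,r}z$ is the $r$-th column of $U_t^TH_tY_{t-1}$. Expanding $q_t$ therefore yields
$$\tau(q_t-q_{t-1}-w_t)=\tau\operatorname{tr}\big(Y_{t-1}^T(H_t-H_{t-1})Y_{t-1}\big)+\sum_rb_{t,r}\langle z,M_{t,r}z\rangle.\tag{11}$$
Since $H_{t-1}^{-1}=H_t^{-1}-\tau\beta U_tU_t^T$ and $\beta\|H_t\|\le1/4$, the Woodbury identity gives
$$\tau(H_t-H_{t-1})=-\beta H_tU_t(I-\tau\beta U_t^TH_tU_t)^{-1}U_t^TH_t\preceq-\frac\beta2H_tU_tU_t^TH_t .$$
So the trace term in (11) is at most $-\frac\beta2\sum_r\|R_{t,r}z\|_2^2$.

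Because $R_{t,r}E_t^T=0$, we have
$$\langle z,M_{t,r}^2z\rangle=\|R_{t,r}z\|_2^2+\|R_{t,r}^Tz_t\|_2^2 .$$
By admissibility and $\|b_i\|_2^2\le2$, the last term satisfies
$$\sum_r\|R_{t,r}^Tz_t\|_2^2=\sum_{i<t}\|b_i\|_2^2\,\|P_{j_i}H_tx_{j_t}\|_2^2\le2\Lambda\|H_tx_{j_t}\|_2^2\le8\Lambda\|z_t\|_2^2 .$$
We insert these estimates in (11), sum over $t$ and use (10):
$$\tau\Big(q_n-\sum_tw_t\Big)\le\langle z,X_n^\tau z\rangle+4\beta\Lambda\le6\kappa .$$
Also $|w_t-\|z_t\|_2^2|\le8\kappa\|z_t\|_2^2$, and hence $\tau(q_n-1)\le14\kappa$.

For $\tau=1$ we have $H_n\succeq(1+\kappa)^{-1}I$, so $\|Y_n\|_F^2\le(1+\kappa)(1+14\kappa)\le1+17\kappa$. For $\tau=-1$ we have $H_n\preceq(1-\kappa)^{-1}I$, so $\|Y_n\|_F^2\ge(1-\kappa)(1-14\kappa)\ge1-15\kappa$. ∎

*c) Correcting the columns:* Let $A$ be Gaussian, so that the $a_j$ are independent with law $\gamma$.

**Lemma IV.2.** *With probability at least $2/3$, for every admissible list there are vectors $b_1,\dots,b_n$ satisfying the hypotheses of Lemma IV.1 and*
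$$\sum_{i\le t}\|a_{j_i}-b_i\|_2^2\le\frac{12\,tL}m\qquad\text{for all }t\le n.\tag{12}$$

*Proof.* Fix an admissible list. Once $b_1,\dots,b_{t-1}$ are chosen, consider the compact set
$$K_t=\Big\{b_t\in\mathbb R^m:\ \Phi_t\le(1+1/N)\Phi_{t-1},\ \ \big|\|b_t\|_2^2-1\big|\le4\kappa\Big\}.$$
By (9) and Markov's inequality, the first condition holds on a set of $\gamma$-measure at least $1/(N+1)$. By the chi-square tail bound, the second fails on a set of measure at most $2e^{-m(4\kappa)^2/8}=2e^{-2\Lambda L}\le1/(2N^2)$. Hence $\gamma(K_t)\ge1/(3N)$.

Let $b_t$ be the point of $K_t$ nearest to $a_{j_t}$, with ties broken lexicographically so that the choice is measurable. Since $n\le N$, we get $\Phi_n\le e\Phi_0$, and the hypotheses of Lemma IV.1 hold.

The set $K_t$ is determined by $j_1,\dots,j_t$ and $a_{j_1},\dots,a_{j_{t-1}}$. It is therefore independent of $a_{j_t}$. Successive conditioning and (8) give
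$$\mathbb E\exp\Big(\frac m4\sum_{i\le t}\|a_{j_i}-b_i\|_2^2\Big)\le(3N)^t .$$
As $e^{3L}\ge8N^3\ge12N^2$, inequality (12) fails at a given $t$ with probability at most $(3N)^te^{-3tL}\le(4N)^{-t}$. This event depends on the list only through $(j_1,\dots,j_t)$, which takes at most $N^t$ values. The total failure probability is at most $\sum_{t\ge1}4^{-t}=1/3$. ∎

*d) Gaussian matrices:* Let $D$ be the set of unit vectors in $\mathcal H$ whose support $S$ has $\Lambda(S)\le\Lambda$, and put
$$F=\sup_{\mathbf x\in D}\big|\|\tilde{\mathbf A}_{\mathbf P}\mathbf x\|_2-1\big| .$$
Assume the event of Lemma IV.2 and take $\mathbf x\in D$. List its support so that $\mu_t=\|x_{j_t}\|_2^2$ is nonincreasing, and set $\mu_{n+1}=0$. Summation by parts and (12) give
$$\sum_t\mu_t\|a_{j_t}-b_t\|_2^2\le\frac{12L}m\sum_tt(\mu_t-\mu_{t+1})=\frac{12L}m .$$
By (4), it follows that $\|\sum_tx_{j_t}(a_{j_t}-b_t)^T\|_F\le\sqrt{12}\,\kappa$. Together with Lemma IV.1, this proves $\mathbb P(F\le21\kappa)\ge2/3$.

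For a unit vector $\mathbf x$, the Cauchy–Schwarz inequality gives $\|\sum_jx_jv_j^T\|_F^2\le\sum_j\|v_j\|_2^2$. Thus $F$ is $m^{-1/2}$-Lipschitz in the entries of $A$. Gaussian concentration about the median yields $\mathbb P(F>21\kappa+u/\sqrt m)\le e^{-u^2/2}$. The quantity
$$\Delta(A)=\sup_{\mathbf x\in D}\big|\|\tilde{\mathbf A}_{\mathbf P}\mathbf x\|_2^2-1\big|$$
is at most $2F+F^2$. Integrating the tail, we conclude that a Gaussian matrix $G$ satisfies
$$(\mathbb E\,\Delta(G)^p)^{1/p}\le C\big(\kappa+\sqrt{p/m}\big),\qquad1\le p\le m.\tag{13}$$

*e) Subgaussian matrices:* We use a standard comparison, cf. [13, Lemma 4.6]. If $\xi$ is an entry of $A$, $g$ is standard normal and $\phi\ge0$ is convex, then
$$\mathbb E\phi(\xi)\le\mathbb E\phi(C\alpha g).\tag{14}$$
To see this, let $\zeta=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. Since $\mathbb P(|g|>u)\ge ce^{-u^2}$, there is a universal $Q\ge1$ with
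$$\mathbb P(|\zeta|>u)\le4e^{-u^2/(8\alpha^2)}\le Q\,\mathbb P(4\alpha|g|>u).$$
Let $\chi\in\{0,1\}$ be independent of $\zeta$ with mean $1/Q$. Jensen's inequality gives $\mathbb E\phi(\xi)\le\mathbb E\phi(\zeta)\le\mathbb E\phi(Q\chi\zeta)$. The variable $\chi\zeta$ is symmetric, its modulus is stochastically dominated by $4\alpha|g|$, and $u\mapsto\phi(u)+\phi(-u)$ is nondecreasing for $u\ge0$. This proves (14).

Now split $\Delta\le\Delta_{\rm diag}+\Delta_{\rm off}$, where
$$\Delta_{\rm diag}=\max_j\big|\|a_j\|_2^2-1\big|,\qquad\Delta_{\rm off}=\sup_{\mathbf x\in D}\Big|\sum_{i\ne j}\langle a_i,a_j\rangle\langle x_i,x_j\rangle\Big| .$$
As $D$ contains all $1$-sparse unit vectors, $\Delta_{\rm diag}\le\Delta$, and so $\Delta_{\rm off}\le2\Delta$. The off-diagonal sum is affine in each single entry of $A$, so $\Delta_{\rm off}^p$ is convex in each entry. We apply (14) to one entry after another, and then use homogeneity and (13):
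$$(\mathbb E\,\Delta_{\rm off}(A)^p)^{1/p}\le C_1\alpha^2\big(\kappa+\sqrt{p/m}\big),\qquad1\le p\le m.$$
Choose $p=c_1\delta^2m/\alpha^4$ with $c_1=\min\{1/16,(4eC_1)^{-2}\}$. If the constant in (5) is large enough, then $1\le p\le m$ and the right side is at most $\delta/(2e)$. Markov's inequality gives $\mathbb P(\Delta_{\rm off}>\delta/2)\le e^{-p}$.

Finally, the scalar Bernstein inequality and (5) give
$$\mathbb P(\Delta_{\rm diag}>\delta/2)\le2Ne^{-c_2\delta^2m/\alpha^4}\le e^{-c_2\delta^2m/(2\alpha^4)} .$$
Adding the two probabilities proves Theorem III.2. ∎

## V. Examples

We first compare the bounds on random subspaces. Parts b) to d) then prove Proposition III.4.

*a) Random subspaces:* Let $W_j$ be the ranges of independent $d\times k$ Gaussian matrices $G_j$, where $d\ge C(k+\ln N)$. We apply the Gaussian singular value bounds [14, Corollary 5.35] and a union bound. With probability at least $1-1/N$, each $G_j$ has smallest singular value at least $\sqrt d/2$, and
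$$\|(G_j)_{j\in S}\|\le\sqrt d+\sqrt{sk}+C\sqrt{s\ln(eN/s)}\qquad\text{for all }|S|=s.$$
Then $P_j\preceq4G_jG_j^T/d$, and consequently
$$\Lambda_s\le C\Big(1+\frac{s\,(k+\ln(eN/s))}d\Big).$$
On the other hand, any subspaces satisfy $N^2k^2/d\le\|\sum_jP_j\|_F^2\le Nk+N^2k\lambda^2$, so $\lambda^2\ge k/d-1/N$.

Take for instance $N=d$ and $k=s=\sqrt d$, with $\delta$ fixed. Theorem III.2 needs $O(\ln d)$ measurements. Condition (2) asks for at least order $d^{3/4}$, and every condition in Section II-B asks for at least order $\sqrt d$.

*b) Equiangular subspaces, proof of (i):* Let $e_0,\dots,e_N$ be orthonormal and put
$$u_j=\sqrt\theta\,e_0+\sqrt{1-\theta}\,e_j,\qquad W_j=u_j\otimes\mathbb R^k,\qquad\theta=\frac{\Lambda-1}{s-1}.$$
Then $\lambda=\theta$ and $\Lambda_s=\Lambda$. Write $h=\ln(N/s)$ and suppose $\delta_s\le1/2$, so that $\|a_j\|_2^2\ge1/2$ for all $j$.

For a standard Gaussian vector $g\in\mathbb R^m$, the event $\{g_1^2\ge h/2,\ \sum_{r\ge2}g_r^2\le2m\}$ has probability at least $ce^{-h/2}$. This is at least $s/N$ because $N\ge Cs$. On this event, $g_1^2/\|g\|_2^2\ge h/(h+4m)$. By rotation invariance and averaging, there are a unit vector $v$ and a set $S$ of size $s$ such that
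$$\langle v,a_j\rangle^2\ge\frac h{2(h+4m)}\qquad\text{for all }j\in S.$$
Fix a unit vector $w\in\mathbb R^k$, and let $\mathbf x\in\mathcal H_S$ be the unit vector proportional to $(\langle v,a_j\rangle\,u_j\otimes w)_{j\in S}$. Keeping only the component of the measurements along $e_0\otimes w$, we get
$$\frac32\ge\|\tilde{\mathbf A}_{\mathbf P}\mathbf x\|_2^2\ge\theta\sum_{j\in S}\langle v,a_j\rangle^2\ge\frac{(\Lambda-1)h}{2(h+4m)} .$$
Hence $m\ge(\Lambda-4)h/12\ge\Lambda h/24$.

*c) One central subspace, proof of (ii):* In the previous construction take $\theta=(\Lambda-2)/(s-1)$ and replace $u_1$ by $e_0$. Then $\Lambda_s\le2+\theta(s-1)=\Lambda$.

For a Bernoulli matrix, the variables $\xi_j=\langle a_1,a_j\rangle$, $j\ge2$, are independent averages of $m$ random signs. By [16], $\mathbb P(\xi_j\ge c\min\{1,t/\sqrt m\})\ge ce^{-t^2/c}$ for all $t>0$. Take $t^2=ch/2$. The number of indices with
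$$\xi_j\ge\xi:=c'\min\{1,\sqrt{h/m}\}$$
is then binomial with mean at least $c(N-1)\sqrt{s/N}\ge8s$. By Chebyshev's inequality, with probability at least $3/4$ there is a set $T$ of $s-1$ such indices.

Let $\mathbf x$ have the single nonzero block $x_1=e_0\otimes w$, and let $\mathbf x'=(s-1)^{-1/2}(u_j\otimes w)_{j\in T}$. These unit vectors have disjoint supports of total size $s$. Polarization gives
$$\delta_s\ge\langle\tilde{\mathbf A}_{\mathbf P}\mathbf x,\tilde{\mathbf A}_{\mathbf P}\mathbf x'\rangle\ge\sqrt{\theta(s-1)}\,\xi=\sqrt{\Lambda-2}\,\xi .$$

*d) Large subspaces, proof of (iii):* Let $\mathcal B$ be the set of $m\times N$ sign matrices $B$ with $\|B\|^2\le C_0N$. For a suitable universal $C_0$, a Bernoulli matrix lies in $\mathcal B$ with probability at least $3/4$ [14]. For $B\in\mathcal B$ with columns $B_j$, define the unit vectors
$$u_j(B)=\big(B_j/\sqrt N,\ e_j/\sqrt2\big)\in\mathbb R^{m+N}.$$
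Place these families in mutually orthogonal copies of $\mathbb R^{m+N}$, one for each $B$, and let $W_j=\operatorname{span}\{u_j(B):B\in\mathcal B\}$. Then $k=|\mathcal B|\le2^{mN}$ and $\Lambda_N\le C_0+1/2$.

If $A\in\mathcal B$, the unit vector with blocks $x_j=u_j(A)/\sqrt N$ satisfies
$$\|\tilde{\mathbf A}_{\mathbf P}\mathbf x\|_2^2=\frac{\|AA^T\|_F^2}{mN^2}+\frac12\ge\frac32,$$
because the $m$ diagonal entries of $AA^T$ equal $N$. Thus $\delta_N\ge1/2$. ∎
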